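# Subproblem Complexity of Multi-Agent Optimization via Dual Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract:** In dual decomposition, an agent responds to a price by solving a local subproblem. We determine, up to logarithmic factors, how many such solves a randomized algorithm needs to minimize the average of $N\ge2$ convex 1-Lipschitz functions over the unit ball of $\mathbb R^n$, $n\ge2$, with a sufficiently small expected error $\varepsilon$. The answer is $\min\{N,\varepsilon^{-2}\}\cdot\min\{n,\varepsilon^{-2}\}$, and it is exact up to a constant when $n\ge\varepsilon^{-2}$. In contrast, $O(\varepsilon^{-2})$ subgradient evaluations always suffice. If the functions are also $L$-smooth, $L\ge4$, and some minimizer has norm at most $1/2$, the answer becomes $\min\{Nn,N\tau,n\varepsilon^{-2},\tau^2\}$, where $\tau=\min\{\varepsilon^{-2},L/\varepsilon\}$.

**Keywords:** Multi-agent systems, Dual decomposition, Oracle complexity, Lower bounds

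## 1. INTRODUCTION

Many coordination problems ask a group of agents to minimize the sum of their private objective functions. In primal methods, e.g., Nedić and Ozdaglar (2009a), an agent evaluates a subgradient at a given decision. In dual methods, an agent is given a price and reports its preferred decision. The latter requires solving a local optimization problem, and we refer to one such operation as a *solve*.

Terelius et al. (2011) analyzed a dual method for networks with round-trip times of at most $D$. Every agent performs a solve in every iteration, and their bound gives a dual error of $\varepsilon$ per agent after $O(N(1+D)\varepsilon^{-2})$ solves. The factor $1+D$ disappears from this count if the agents wait for each round trip. Whether the factor $N$ can be removed is less clear. Primal methods remove it by sampling the agents. Sampling also removes it from the dual problem when the agents are coupled through a shared resource constraint, see Dubois-Taine et al. (2026).

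We show that no such saving is possible when the agents must agree on a common decision. For Lipschitz functions on a ball of dimension $n\ge\varepsilon^{-2}$, every algorithm needs $\Omega(N\varepsilon^{-2})$ solves to find near-optimal prices. If only a near-optimal decision is required, the optimal count is of order $\min\{N,\varepsilon^{-2}\}\varepsilon^{-2}$. We determine the latter count in lower dimensions as well, up to logarithmic factors, and likewise for smooth functions with a minimizer well inside the ball.

Earlier lower bounds do not give this product. Woodworth and Srebro (2016) studied finite sums under gradient and proximal access, where sampling limits the cost to $O(\varepsilon^{-2})$. Scaman et al. (2017) allowed price queries, but bounded the running time of linear-span methods on smooth strongly convex problems. The single-function bounds of Nemirovski and Yudin (1983) can be added over disjoint groups of variables, but this gives at most order $n\log(1/\varepsilon)$. Our bound reaches order $n^2$ already at $N=n=\varepsilon^{-2}$. On the algorithmic side, the closest result is by Dong et al. (2022), who minimize a sum with a number of subgradient calls nearly linear in the total dimension of its terms.

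Section 2 defines the model. Section 3 constructs a hard instance, and Section 4 derives the lower bounds. Section 5 gives algorithms that nearly attain them, and Section 6 combines the two sides.

## 2. PROBLEM FORMULATION

Let $X$ be the Euclidean unit ball in $\mathbb R^n$, and consider

$$F^*:=\min_{x\in X}F(x),\qquad F(x):=\frac1N\sum_{i=1}^Nf^i(x).\tag{1}$$

Unmarked norms are Euclidean, and we write $B$ for the unit ball of prices. The parameter $L\in[4,\infty]$ measures smoothness, with $1/\infty=0$.

**Assumption 1.** (Lipschitz Objectives). Each $f^i:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz.

**Assumption 2.** (Smooth Case). If $L<\infty$, then each $f^i$ has an $L$-Lipschitz gradient, and (1) has a minimizer in $\frac12X$.

Thus, $L=\infty$ is the general non-smooth problem. A solve consists of choosing an agent $i$ and a price $p\in\mathbb R^n$, and receiving the value

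$$\varphi^i(p):=\max_{x\in X}\;p^Tx-f^i(x)\tag{2}$$

together with a maximizer. Up to sign, this is the subproblem of Terelius et al. (2011). Their dual variables generate prices with $\sum_ip^i=0$, and their dual function equals $-\sum_i\varphi^i(p^i)$.

An *algorithm* knows $N,n,L$ and $\varepsilon$, and accesses the objectives only through solves. It may be adaptive and randomized, and all communication and other computation is free. Lower bounds in this model therefore apply to every network.

Let $Q^*$ be the infimum of all $Q$ for which some algorithm, on every instance satisfying Assumptions 1 and 2, uses at most $Q$ solves in expectation and returns $\hat x\in X$ with $\mathbb EF(\hat x)-F^*\le\varepsilon$.

*Remark 1.* Our algorithms work whichever maximizer is returned. Our lower bounds hold even if a solve returns the entire set of maximizers.

## 3. HARD PROBLEM INSTANCE

The idea is to give an agent one secret sign that affects the optimal decision, and to hide it behind a *lock*. The sign is visible only at prices close to a secret point. All locks occupy the same coordinates, but their secret points are independent.

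Fix positive integers $A,K,M$ with $2A\le N$ and $2K\le n$. There will be $A$ locks, each with $M$ levels in dimension $K$. Let $m:=\min\{A,K\}$, and split vectors into blocks of lengths $m$, $K$ and $n-m-K$. A price is written $p=(u,v,p')$. Define

$$\omega:=\frac{2^{-M}}{10}\min\Big\{1,\frac L{\sqrt K}\Big\},\qquad\rho:=\frac1{8\sqrt K},\qquad\eta:=\frac\omega2\,16^{-M},$$

and, for $l=1,\dots,M$,

$$r_l:=\frac{\omega\,8^{-l}}{\sqrt K},\qquad\gamma_l:=\frac{2^{-l}}4,\qquad b_l:=-\frac17\sum_{j=l}^{M-1}\gamma_jr_j.$$

A lock is specified by vectors $\zeta_1,\dots,\zeta_M\in\mathbb R^K$ whose entries satisfy $r_l/2<|\zeta_{l,k}|<r_l$. Put $z_l:=\zeta_1+\dots+\zeta_l$, $z_0:=0$, and

$$V_l(v):=b_l+\gamma_l\|v-z_l\|_\infty,\qquad\Lambda(v):=\max_lV_l(v).$$

This is a version of the nested-box functions of Nemirovski and Yudin (1983).

**Lemma 1.** We have $\Lambda(z_M)=V_M(z_M)=0$. If $\|v-z_l\|_\infty>r_l/2$, then

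$$V_l(v)>V_{l+1}(v)>\dots>V_M(v)>2\rho\eta.$$

**Proof.** For $l<M$, we have $\|z_M-z_l\|_\infty\le r_l/7$, so $V_l(z_M)\le b_{l+1}\le0$. This proves the first claim.

Let $d:=\|v-z_l\|_\infty>r_l/2$ and $l<M$. Then $\|v-z_{l+1}\|_\infty$ differs from $d$ by at most $r_l/8$. It therefore exceeds $r_{l+1}/2$, and

$$V_{l+1}(v)-V_l(v)\le\gamma_l\Big(\frac{r_l}7+\frac{r_l}{16}-\frac d2\Big)<0.$$

Induction ends with $V_M(v)>\gamma_Mr_M/2=2\rho\eta$. □

For each *type* $a=1,\dots,A$, choose a lock $\Lambda_a$ with final point $z^a_M$, and a sign $\sigma_a\in\{-1,1\}$. Assign coordinates $j(a)\in\{1,\dots,m\}$ to the types cyclically, and let $u_a:=\eta\sigma_ae_{j(a)}$. Define

$$\psi_a(p):=\max\Big\{\tfrac12\|p\|-\tfrac14,\;\;\rho\|u\|_1+\Lambda_a(v),\;\;\rho\|u-u_a\|_1+\rho\eta\Big\}.\tag{3}$$

An additional type $0$ has no secrets, and is given by $\psi_0(p):=\frac\rho4\|u\|_1$. For every type, set

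$$\Psi_a(p):=\psi_a(p)+\frac{\|p\|^2}{2L},\qquad f_a(x):=\max_{p\in B}\;p^Tx-\Psi_a(p).\tag{4}$$

Each $f_a$ is convex and 1-Lipschitz. For finite $L$, it is $L$-smooth, being the conjugate of a $1/L$-strongly convex function.

Give each of $f_1,\dots,f_A$ to $\lfloor N/(2A)\rfloor$ agents. These agents form a fraction $\theta\in[\frac14,\frac12]$ of the network. The others receive $f_0$.

**Lemma 2.** Consider a solve of type $a\ge1$. If $\|p\|\le1$, its value is $\Psi_a(p)$, and its set of maximizers is determined by $p$ and $\partial\psi_a(p)$. If $\|p\|>1$, its value is $\|p\|-\frac34+\frac1{2L}$, and its only maximizer is $p/\|p\|$.

**Proof.** Let $\|p\|\le1$. By conjugacy, the maximum of $p^Tx-f_a(x)$ over $\mathbb R^n$ is $\Psi_a(p)$. It is attained exactly on $\partial\psi_a(p)+p/L$ plus the normal cone of $B$ at $p$. This set meets $X$, since $\psi_a$ is $\frac12$-Lipschitz and $L\ge4$. The first claim follows.

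Let $\|p\|>1$ and $\hat p:=p/\|p\|$. On the unit sphere, the last two terms of (3) are below $\frac15$, and the first equals $\frac14$. Hence $\nabla\Psi_a(\hat p)=(\frac12+\frac1L)\hat p$, and the preceding paragraph shows that $x=\hat p$ is a maximizer at the price $\hat p$. It is also the only maximizer of $(p-\hat p)^Tx$ on $X$. Adding these two objectives proves the second claim. □

We next identify the optimal prices. Let

$$g_a:=(u_a,z^a_M,0)\quad(a\ge1),\qquad g_0:=-\frac{\theta}{(1-\theta)A}\sum_{a=1}^Ag_a,$$

and denote the first block of $g_0$ by $u_0$. All these vectors have norm below $\frac12$.

**Lemma 3.** The point $x^*:=(\frac\rho4\operatorname{sign}u_0,0,0)+g_0/L$ minimizes $F$, belongs to $\frac12X$, and satisfies

$$f_a(x^*)=g_a^Tx^*-\Psi_a(g_a),\qquad a=0,\dots,A.\tag{5}$$

In particular, Assumptions 1 and 2 hold.

**Proof.** Let $a\ge1$. By Lemma 1, the last two terms of (3) both equal $\rho\eta$ at $g_a$, while the first is negative. Thus, $\partial\psi_a(g_a)$ contains $(\rho\sigma_ae_{j(a)},y,0)$ whenever $\|y\|_1\le\gamma_M$, and $(w,0,0)$ whenever $\|w\|_\infty\le\rho$. Combining such vectors with weights $\frac14$ and $\frac34$ gives

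$$\partial\psi_a(g_a)\supseteq\Omega:=\{(w,y,0):\|w\|_\infty\le\rho/2,\ \|y\|_1\le\gamma_M/4\}.$$

Our parameters satisfy $\eta/L\le\rho/8$ and $\|z_M^a\|_1/L\le\omega\sqrt K/(7L)\le\gamma_M/16$. Hence $g_a/L\in\frac14\Omega$. The same holds for $g_0$, since $\theta\le\frac12$.

It follows that $x^*\in\frac34\Omega\subset\frac12X$ and $x^*-g_a/L\in\Omega$. Therefore $x^*\in\partial\Psi_a(g_a)$. This inclusion also holds for $a=0$, by the definition of $x^*$, and (5) follows. So $g_a\in\partial f_a(x^*)$ for every type, and these subgradients average to zero over the agents. □

## 4. LOWER BOUND ANALYSIS

We now draw the instance at random. In every lock, each entry $\zeta_{l,k}$ has a uniform sign and a magnitude uniform on $(r_l/2,r_l)$. The signs $\sigma_a$ are uniform, and all these variables are independent.

To track what an algorithm can know, we attach a reading procedure to each solve of type $a\ge1$ with $\|p\|\le1$. For $l=1,2,\dots,M$:

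1. Put $\nu:=v-z_{l-1}$, and order the coordinates by decreasing *key* $|\nu_k|+|\zeta_{l,k}|$, breaking ties by index.
2. Read the entries $\zeta_{l,k}$ in this order. At the first entry with $\zeta_{l,k}\nu_k\le0$, declare a *miss* and stop the entire procedure.

If no miss occurs, read $\sigma_a$ and call lock $a$ *opened*. The guessing argument below, including the use of continuous randomness to exclude ties, follows ideas of Braun et al. (2017).

**Lemma 4.** Almost surely, the value and the set of maximizers of every solve are determined by its agent, its price, and the variables read up to and including that solve.

**Proof.** By Lemma 2, only a solve ending in a miss needs attention. Suppose that the miss occurs at $(l,k)$. Then

$$|v_k-z_{l,k}|=|\nu_k|+|\zeta_{l,k}|>r_l/2.$$

By Lemma 1, all deeper levels are strictly below $V_l(v)$. The last term of (3) is at most $\rho\|u\|_1+2\rho\eta$, so it is also strictly inactive.

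If an entry $\zeta_{l,k'}$ has never been read, then $|v_{k'}-z_{l,k'}|$ is at most its key, which is at most the key of $k$. Unless these keys are equal, this coordinate is strictly inactive too. Deleting all terms that involve unread variables then leaves $\psi_a$ unchanged near $p$, and Lemma 2 gives the claim.

It remains to exclude a first tie of this kind. Fix the solve and the entry $\zeta_{l,k'}$ involved, and the record of which variables were read at which solves. There are countably many choices. For a fixed record, the price, the vector $\nu$ and the key of $k$ are given by fixed functions of the algorithm's random seed and the recorded variables. The magnitude $|\zeta_{l,k'}|$ is independent of those variables and has a density. A tie prescribes its value, and thus has probability zero. □

**Lemma 5.** If the expected number of solves is at most $Q$, then the number $O$ of opened locks satisfies $\mathbb EO\le2Q/(KM)$.

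**Proof.** Condition on the seed and on all magnitudes. By Lemma 4, the run is a decision tree that reads independent uniform signs. A lock entry read for the first time causes a miss with probability at least $\frac12$. Each solve has at most one miss, so the expected number of distinct entries read is at most $2Q$. Opening a lock requires reading all its $KM$ entries. □

We can now prove the main lower bound.

**Theorem 6.** Let $A,K,M$ be positive integers with $2A\le N$ and $2K\le n$. Suppose that an algorithm uses at most $AKM/48$ solves in expectation on every instance satisfying Assumptions 1 and 2. Then, on one such instance,

$$\mathbb EF(\hat x)-F^*>2^{-14}\,32^{-M}\,\frac{\min\{1,L/\sqrt K\}}{\sqrt{\max\{A,K\}}}.\tag{6}$$

**Proof.** It suffices to prove (6) on average over the random instance. Let $\mathcal F$ be generated by the seed, all the locks, and the signs $\sigma_a$ of the opened locks. The output $\hat x$ is $\mathcal F$-measurable, and the other signs are conditionally uniform.

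Put $\tilde g_0:=\mathbb E[g_0\mid\mathcal F]$. In (4), use the price $g_a$ for $a\ge1$ and the price $\tilde g_0$ for type $0$. Subtracting (5) gives

$$F(\hat x)-F^*\ge(1-\theta)\big[(\tilde g_0-g_0)^T\hat x+\Psi_0(g_0)-\Psi_0(\tilde g_0)\big].$$

The linear term has mean zero. By Jensen's inequality, the quadratic part of $\Psi_0$ contributes a non-negative mean. Let $W:=\sum_{a=1}^A\sigma_ae_{j(a)}$, and let $\tilde W=\mathbb E[W\mid\mathcal F]$ be the same sum over the opened locks. Since $(1-\theta)u_0=-\theta\eta W/A$,

$$\mathbb E[F(\hat x)-F^*]\ge\frac{\theta\rho\eta}{4A}\big(\mathbb E\|W\|_1-\mathbb E\|\tilde W\|_1\big).\tag{7}$$

Each $W_j$ is a sum of $A_j\ge A/(2m)$ independent signs. Hölder's inequality gives

$$\mathbb E|W_j|\ge\frac{(\mathbb EW_j^2)^{3/2}}{(\mathbb EW_j^4)^{1/2}}\ge\sqrt{A_j/3},$$

so $\mathbb E\|W\|_1\ge\sqrt{Am/6}$.

Each newly opened lock adds to $\tilde W$ a unit vector with conditional mean zero. Thus $\mathbb E\|\tilde W\|^2=\mathbb EO\le A/24$, by Lemma 5, and $\mathbb E\|\tilde W\|_1\le\sqrt{Am/24}$.

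The right-hand side of (7) is therefore at least

$$\frac{\rho\eta}{16}\sqrt{\frac m{24A}}=\frac{\eta}{128\sqrt{24\max\{A,K\}}}.$$

Substituting $\eta=\frac1{20}32^{-M}\min\{1,L/\sqrt K\}$ proves (6). □

*Remark 2.* A single subgradient of $f_a$ at the origin reveals $\sigma_a$, since $f_a$ is affine on $g_a/L+\Omega$. The locks obstruct only access through prices.

The same instance settles the dual criterion used by Terelius et al. (2011).

**Corollary 7.** Let $L=\infty$, $N\ge2$, $\varepsilon\le2^{-18}$ and $n\ge\varepsilon^{-2}$. Suppose that an algorithm returns prices with $\sum_i\hat p^i=0$ and

$$\mathbb E\Big[F^*+\frac1N\sum_i\varphi^i(\hat p^i)\Big]\le\varepsilon$$

on every instance satisfying Assumption 1. Then its worst-case expected number of solves is $\Omega(N\varepsilon^{-2})$.

**Proof.** Take $A=\lfloor N/2\rfloor$, $M=1$ and $K=\lfloor(2^{16}\varepsilon)^{-2}\rfloor\ge8$. Each lock then belongs to one agent. Suppose that at most $AK/8$ solves are used in expectation, and append a solve at the output price of each locked agent. Lemma 5 gives $\mathbb EO\le A/2$.

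The dual error is the average of the non-negative terms

$$\varphi^i(\hat p^i)+f^i(x^*)-(\hat p^i)^Tx^*.$$

Consider an agent with an unopened lock, and let $u$ be the first block of $\hat p^i$. By (5), $f^i(x^*)\ge-\frac54\rho\eta$. If $\|\hat p^i\|\le1$, the last solve ends in a miss, so

$$\varphi^i(\hat p^i)\ge\rho\|u\|_1+2\rho\eta\ge(\hat p^i)^Tx^*+2\rho\eta.$$

If $\|\hat p^i\|>1$, the outer inequality follows from Lemma 2 and $\|x^*\|\le\frac1{32}$.

Each unopened lock thus contributes at least $\frac34\rho\eta$. Since $A\ge N/3$, the expected error is at least $\rho\eta/8=1/(40960\sqrt K)>\varepsilon$, a contradiction. □

*Remark 3.* In the method of Terelius et al. (2011), let one agent own the entire decision variable, and start from zero prices. Their constants then satisfy $R\le\sqrt N$ and $G\le2\sqrt N$. If the agents wait for each round trip, their Corollary 6 applies with $D=0$ and gives $O(N\varepsilon^{-2})$ solves. By Corollary 7, this is optimal up to a constant when $n\ge\varepsilon^{-2}$.

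## 5. UPPER BOUNDS

Throughout this section, Assumptions 1 and 2 hold and $\varepsilon\le\frac12$. Let $Y:=\frac12X$ if $L<\infty$, and $Y:=X$ otherwise. Fix a minimizer $x^*\in Y$, and let $\Pi$ denote projection onto $B$.

For $x\in Y$, $g\in\partial f^i(x)$ and $p\in B$, evaluating (2) at the point $x+(p-g)/L\in X$ yields

$$\varphi^i(p)-p^Tx+f^i(x)\ge\frac1{2L}\|p-g\|^2.\tag{8}$$

### 5.1 Querying Every Agent

The first method is a dual subgradient method with primal averaging, as in Nedić and Ozdaglar (2009b). In the smooth case we use the weights of Lacoste-Julien et al. (2012).

**Proposition 8.** $Q^*=O(N\min\{\varepsilon^{-2},L/\varepsilon\})$.

**Proof.** Start from $p^i(1)=0$. At time $t=1,\dots,T$, let $x^i(t)$ be the response to $p^i(t)$, and let $x(t)$ minimize $\sum_ip^i(t)^Tx$ over $Y$. Update

$$p^i(t+1)=\Pi\big(p^i(t)+\alpha_t\Delta^i(t)\big),\qquad\Delta^i(t):=x(t)-x^i(t).$$

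Return a convex combination $\hat x=\sum_t\mu_tx(t)$.

Write $\operatorname{avg}$ for the average over agents. Choose $\hat g^i\in\partial f^i(\hat x)$ and $g_*^i\in\partial f^i(x^*)$, and put

$$d_t:=\operatorname{avg}\|p^i(t)-\hat g^i\|^2,\qquad d_t^*:=\operatorname{avg}\|p^i(t)-g_*^i\|^2.$$

Inequality (8) at $x^*$ and the choice of $x(t)$ give

$$\operatorname{avg}\big[f^i(x^i(t))+p^i(t)^T\Delta^i(t)\big]\le F^*-\frac{d_t^*}{2L}.$$

Bound $f^i(x^i(t))$ from below by its linearization at $\hat x$, and average over time. The terms in $x(t)-\hat x$ cancel. Since $\Pi$ is non-expansive and $\|\Delta^i(t)\|\le2$, the error $E:=F(\hat x)-F^*$ satisfies

$$\begin{aligned}E&\le\sum_t\mu_t\Big[\operatorname{avg}\,(\hat g^i-p^i(t))^T\Delta^i(t)-\frac{d_t^*}{2L}\Big]\\&\le\sum_t\mu_t\Big[\frac{d_t-d_{t+1}}{2\alpha_t}+2\alpha_t-\frac{d_t^*}{2L}\Big].\end{aligned}$$

With $\mu_t=1/T$ and $\alpha_t=1/(2\sqrt T)$, we get $E\le2/\sqrt T$.

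For finite $L$, smoothness and $\nabla F(x^*)=0$ imply $\operatorname{avg}\|\hat g^i-g_*^i\|^2\le2LE$. Hence $d_t\le2d_t^*+4LE$, and $d_t^*/(2L)\ge d_t/(8L)-E/2$. Take $\alpha_t=8L/(t+1)$ and $\mu_t=2t/(T(T+1))$. The terms in $d_t$ telescope, leaving $E\le64L/T$. □

### 5.2 Choosing the Agent by Cutting Planes

The second method selects an agent whose answer is certain to be informative. Dong et al. (2022) achieve this for subgradient access by maintaining inner and outer approximations. We adapt their idea to prices, using one center of gravity for the primal problem and one for the dual.

We need two standard facts, closely related to results of Kalai and Vempala (2006) and Grünbaum (1960).

**Lemma 9.** Let $h$ be convex and continuous on a convex body in $\mathbb R^k$, with $\min h=0$. For $\beta>0$, let $Z(\beta)$ be the uniform average of $e^{-\beta h}$, and consider the probability density proportional to $e^{-\beta h}$.

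(a) $Z(\beta)\ge s^kZ(s\beta)$ for $0<s\le1$, and $\mathbb Eh\le k/\beta$.

(b) Every continuous concave function $\xi$ satisfies $\Pr[\xi\ge\mathbb E\xi]\ge1/e$.

**Proof.** Shrinking the body toward a minimizer by the factor $s$ proves the first inequality. Differentiating its logarithm at $s=1$ proves the second.

For (b), the function $H(t):=\Pr[\xi\ge t]$ is log-concave, since marginals of log-concave functions are log-concave (Prékopa, 1973). Also, $\Pr[H(\xi)\le s]\le s$. Jensen's inequality gives $\log H(\mathbb E\xi)\ge\mathbb E\log H(\xi)\ge-1$. □

**Proposition 10.** A deterministic algorithm attains error $\varepsilon$ with $O(Nn\log(1/\varepsilon))$ solves.

**Proof.** A solve at $p\in B$ with response $x$ gives two affine cuts,

$$\varphi^i(\cdot)\ge\varphi^i(p)+x^T(\cdot-p)\ \text{ on }B,\qquad f^i(\cdot)\ge p^T(\cdot)-\varphi^i(p)\ \text{ on }X.\tag{9}$$

Begin with a solve at price zero for every agent. Let $\underline\varphi^i$ and $\underline f^i$ be the maxima of the cuts collected so far. On $B^N$ and $X$, respectively, define

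$$\mathcal D(p^1,\dots,p^N):=\sum_i\underline\varphi^i(p^i)+\Big\|\sum_ip^i\Big\|,\qquad\mathcal P(x):=\sum_i\underline f^i(x),$$

and let $\Gamma:=-\min\mathcal D-\min\mathcal P$.

*Output.* The function $\hat f^i(x):=\max_{p\in B}p^Tx-\underline\varphi^i(p)$ is at least $f^i$ on $X$, as is seen by taking $p\in\partial f^i(x)$. By the minimax theorem, $\min_X\sum_i\hat f^i=-\min\mathcal D$. A minimizer $\hat x$ of this known function therefore satisfies

$$0\le N(F(\hat x)-F^*)\le\Gamma.$$

*Potential.* Start with $\beta=n$. Let $\Phi$ be the sum of the logarithms of the uniform averages of $e^{-\beta\mathcal D}$ and $e^{-\beta\mathcal P}$. Put $d:=(N+1)n$. Initially $\Gamma\le N$, so $\Phi\le\beta\Gamma\le d$.

The oscillations of $\mathcal D$ and $\mathcal P$ are at most $3N$ and $2N$. For $\beta\ge n$, Lemma 9(a) with $s=n/\beta$, together with $\Gamma\ge0$, gives

$$\Phi\ge-d\log(\beta/n)-5d.\tag{10}$$

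*Iteration.* Take expectations under the densities proportional to $e^{-\beta\mathcal D}$ and $e^{-\beta\mathcal P}$. Let $(\bar p^1,\dots,\bar p^N)$ and $\bar x$ be their means, and compute

$$\kappa_i:=(\bar p^i)^T\bar x-\mathbb E\underline\varphi^i-\mathbb E\underline f^i.$$

If some $\kappa_i>2/\beta$, query that agent at $\bar p^i$. The means of the two cuts (9) add up to $(\bar p^i)^T\bar x$. Thus, for one of them, the concave difference $\xi$ between the cut and the old model has mean at least $1/\beta$. By Lemma 9(b), the corresponding uniform average is multiplied by

$$\mathbb Ee^{-\beta\max\{\xi,0\}}\le1-e^{-1}(1-e^{-1})<e^{-1/4}.$$

The other average does not increase, so $\Phi$ decreases by at least $\frac14$.

Otherwise, summing $\kappa_i\le2/\beta$ and using $\|\bar x\|\le1$ gives $\mathbb E\mathcal D+\mathbb E\mathcal P\ge-2N/\beta$. Lemma 9(a) then yields

$$\Gamma\le(2N+d)/\beta\le4Nn/\beta.$$

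If $\beta\ge4n/\varepsilon$, return $\hat x$. If not, double $\beta$, which increases $\Phi$ by at most $\beta\Gamma\le4Nn$.

There are $O(\log(1/\varepsilon))$ doublings, so (10) limits the number of solves to $O(Nn\log(1/\varepsilon))$. □

### 5.3 Sampling the Agents

The third method samples an agent and searches for a price that approximately supports the current decision. An inner search of this kind appears in Roth et al. (2016). In the smooth case we randomize its length, following the multilevel estimator of Asi et al. (2021).

**Proposition 11.**

$$Q^*=O\big(\varepsilon^{-2}\min\{\varepsilon^{-2},\ n\log(1/\varepsilon),\ L^2\log^2(1/\varepsilon)\}\big).$$

**Proof.** Suppose that, for every $x\in Y$, we can generate a random vector $\xi$ with

$$\mathbb E\|\xi\|^2\le V,\qquad\mathbb E\,\xi^T(x-x^*)\ge F(x)-F^*-\varepsilon/2.\tag{11}$$

Run $T$ projected stochastic subgradient steps on $Y$ from the origin, with step size $1/\sqrt{VT}$. Telescoping the squared distances to $x^*$ bounds the expected error of the average iterate by $\sqrt{V/T}+\varepsilon/2$. Hence $T=\lceil4V/\varepsilon^2\rceil$ suffices.

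To generate $\xi$, sample $i$ uniformly, and let $h(p)$ be the left-hand side of (8). This function is convex and 2-Lipschitz, and its minimum on $B$ is zero. A solve gives a subgradient of $h$, and its value up to a fixed constant. The subgradient and center of gravity methods find $p\in B$ with $h(p)\le\varepsilon/2$ in $O(\varepsilon^{-2})$ and $O(n\log(1/\varepsilon))$ such calls, respectively (Bubeck, 2015). Since

$$f^i(x^*)\ge f^i(x)+p^T(x^*-x)-h(p),$$

the choice $\xi=p$ satisfies (11) with $V=1$. This proves the first two bounds.

For the third, we may assume $L\le1/\varepsilon$. Apply the projected subgradient method to $h$, with $p(1)=0$ and step sizes $2L/(t+1)$. By (8), the squared distance $d_t:=\|p(t)-\nabla f^i(x)\|^2$ satisfies

$$d_{t+1}\le\frac{t-1}{t+1}d_t+\frac{16L^2}{(t+1)^2},$$

and hence $d_t\le16L^2/t$.

Choose the least integer $J$ with $4L2^{-J/2}\le\varepsilon/2$, so $J=O(\log(1/\varepsilon))$. For $j=1,\dots,J$, let

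$$\xi:=2^j\big(p(2^j)-p(2^{j-1})\big)\quad\text{with probability }2^{-j},$$

and let $\xi:=0$ with the remaining probability. This takes at most $J$ solves in expectation. Given $i$, the mean of $\xi$ is $p(2^J)$, which is within $\varepsilon/2$ of $\nabla f^i(x)$. Further, $\|p(2^j)-p(2^{j-1})\|\le10L2^{-j/2}$. Since $\|x-x^*\|\le1$, (11) holds with $V=100L^2J$. □

## 6. COMPUTATION COST

Combining the two preceding sections gives the number of solves that problem (1) requires.

**Theorem 12.** Let $N,n\ge2$, $L\in[4,\infty]$ and $0<\varepsilon\le2^{-40}$. Define

$$\tau:=\min\{\varepsilon^{-2},L/\varepsilon\},\qquad S:=\min\{Nn,\ N\tau,\ n\varepsilon^{-2},\ \tau^2\}.$$

For the class given by Assumptions 1 and 2, there are absolute constants $c,C>0$ such that

$$cS\le Q^*\le CS\log^2(1/\varepsilon).$$

Moreover, $Q^*=\Theta(N\tau)$ if $N\le\tau\le n$, and $Q^*=\Theta(Nn\log(1/\varepsilon))$ if $\varepsilon\le\max\{N,n\}^{-2}$.

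**Proof.** The upper bounds follow from Propositions 8, 10 and 11.

For the general lower bound, let $\varepsilon_1:=2^{19}\varepsilon$ and $\tau_1:=\min\{\varepsilon_1^{-2},L/\varepsilon_1\}$. Apply Theorem 6 with $M=1$ and

$$K:=\big\lfloor\min\{n/2,\tau_1\}\big\rfloor,\qquad A:=\Big\lfloor\min\Big\{\frac N2,\frac1{\varepsilon_1^2},\frac{L^2}{\varepsilon_1^2K}\Big\}\Big\rfloor.$$

Both integers are positive and at most $\varepsilon_1^{-2}\min\{1,L^2/K\}$. The right-hand side of (6) is therefore at least $\varepsilon$. Also,

$$AK\ge\tfrac1{16}\min\{Nn,\ N\tau_1,\ n\varepsilon_1^{-2},\ \tau_1^2\},$$

which proves $Q^*\ge cS$. If $N\le\tau\le n$, then $S=N\tau$.

Finally, let $\varepsilon\le\max\{N,n\}^{-2}$, and take $A=\lfloor N/2\rfloor$ and $K=\lfloor n/2\rfloor$. The fraction in (6) is at least $\sqrt\varepsilon$. We may thus take $M=\lfloor\log_{32}(2^{-14}\varepsilon^{-1/2})\rfloor$, which is positive and of order $\log(1/\varepsilon)$. □

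**Corollary 13.** In the setting of Theorem 12 with $L=\infty$,

$$c\min\{N,\varepsilon^{-2}\}\min\{n,\varepsilon^{-2}\}\le Q^*\le C\min\{N,\varepsilon^{-2}\}\min\{n\log(1/\varepsilon),\varepsilon^{-2}\}.$$

**Proof.** Here $\tau=\varepsilon^{-2}$, so $S$ is the product on the left. The four bounds on the right are supplied by Propositions 8, 10 and 11. □

The first factor in this product can be read as the number of agents that must be consulted. The second is the cost of extracting one approximate subgradient from an agent through prices. In the worst case, this cost cannot be shared between agents, even though they all optimize over the same variables.

## 7. CONCLUSIONS

For Lipschitz objectives on a ball, we have determined the number of local subproblems that price coordination requires, up to logarithmic factors. The result extends to smooth objectives with a minimizer in the inner half of the ball. In the non-smooth case with $n\ge\varepsilon^{-2}$, the method of Terelius et al. (2011), with one owner and with waiting between iterations, reaches a given dual accuracy with the optimal order of solves. For primal accuracy in that regime, sampling lowers the order only when there are more than about $\varepsilon^{-2}$ agents.

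The constants have not been optimized, and the upper bounds do not count communication or the computation of centers of gravity. The remaining logarithmic gaps, and the corresponding question for strongly convex objectives, are not settled here.
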